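# Rounding the Held-Karp relaxation of the Asymmetric Traveling Salesman Problem with additive error O(log\* n) at every vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution $x$ of the Held-Karp relaxation for ATSP visits each vertex $v$ of a directed graph a fractional number $x(v)$ of times. Recent work on thin trees yields a tour with $O(x(v))$ visits to each $v$. We show that the multiplicative loss is unnecessary. Given any rational Held-Karp solution on $n$ vertices, a deterministic polynomial-time algorithm finds a tour which visits every vertex $v$ at most $x(v)+48\log^* n+12$ times. One prescribed vertex $r$ is visited at most $\lceil x(r)\rceil$ times. This gives an additive $O(\log^* n)$-approximation for directed tours with bounds on the numbers of visits. It also gives an $O(\log^* n)$-approximation for metric bottleneck ATSP with one depot and any limit on the number of vehicles. The rounding uses only integrality of circulations and Dilworth's theorem.

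## 1 Introduction

A tour of a directed graph is a closed walk through all of its vertices. The Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest tour. Most algorithms for it solve a linear program, the Held-Karp relaxation, and then round the fractional solution $x$. We ask how closely a tour can follow $x$ at all vertices simultaneously. This matters whenever vertices have capacities, as with a depot that has a fixed number of vehicles.

For total cost, the relaxation is known to be accurate within a constant factor. Svensson [Sve15] proved this for unweighted graphs, Tarnawski [Tar16] for zero-one weights, and Svensson, Tarnawski and Végh [STV20] for all weights. The constant has since been lowered several times [TV22, Vyg26, HY26]. These cost guarantees do not control individual vertices.

Such control can be obtained from thin spanning trees. An, Kleinberg and Shmoys [AKS21] used them for bottleneck ATSP, and exceeded the fractional number of visits by a factor of $O(\log n/\log\log n)$. Building on work of Anari and Oveis Gharan [AG15], two recent preprints [Ope26a, Ope26b] prove the strong thin tree conjecture and make it algorithmic. This reduces the factor to an unspecified constant. The loss remains multiplicative, because the tree is made Eulerian by adding a multiple of $x$.

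For related problems, additive guarantees are known. Degree bounds can be met up to an additive constant by spanning trees [FR94, SL15], and hence by closed walks in undirected graphs; see [LKA26] for recent weighted results. The same is true for arborescences [BKN09]. However, an arborescence does not provide the return trips which a directed tour needs.

Our starting point is a local statement. Given $x$ and a partition of the vertices into strongly connected parts, one can find an Eulerian multiset of edges which leaves every part and visits each $v$ at most $\lceil x(v)\rceil+1$ times ([Sve15]; inequality (1) in [Tar16]). The rounding for zero-one weights in [Tar16, Section 5] is also additive. In both works this precision is given up in the passage from local to global connectivity.

We show that almost all of it can be kept: there is a tour with at most $x(v)+O(\log^* n)$ visits to each $v$, and it can be found in polynomial time (Theorem 3.1). As far as we know, this is the first guarantee for directed tours with leading coefficient 1 at every vertex. It improves on the thin-tree bound wherever $x(v)$ is large compared with $\log^* n$. At vertices where $x(v)$ is bounded, the thin-tree bound remains asymptotically better.

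At a depot we lose nothing. This is useful for problems with several vehicles, where a multiplicative loss means additional vehicles. For example, for $k$ salesmen with common endpoints and general weights, Friggstad [Fri13] uses $(1+1/b)k$ paths at $O(b\log n)$ times the optimum cost; see also [CT26]. With no additional vehicles, and for every $k$, we obtain the ratio $O(\log^* n)$ for the bottleneck objective and a constant ratio for total length in unweighted graphs.

Section 2 contains the definitions. Section 3 states the results and derives the applications. Sections 4 to 6 contain the proof, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Graphs and tours

Let $G=(V,E)$ be a loopless digraph with $n\ge2$ vertices and rational weights $w:E\to\mathbb R_+$. The edges leaving and entering a set $S$ are denoted by $\delta^+(S)$ and $\delta^-(S)$, and $G[S]$ is the induced subgraph. For $x:E\to\mathbb R_+$ we write
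$$x(A)=\sum_{e\in A}x_e\quad(A\subseteq E),\qquad x(v)=x(\delta^+(v)),\qquad w(x)=\sum_{e\in E} w_ex_e .$$
We call $x(v)$ the number of *visits* to $v$. The vector $x$ is a *circulation* if $x(\delta^+(v))=x(\delta^-(v))$ for all $v$.

We identify multisets of edges with integral vectors, so Eulerian multisets are integral circulations. Every connected component of such a multiset is strongly connected. Isolated vertices count as components.

Put $T_0=1$ and $T_{j+1}=2^{T_j}$. Then $\log^* n$ is the least $j$ with $T_j\ge n$.

### 2.2 Integrality of circulations

**Definition 2.1.** A *rounding* of a circulation $f$ is an integral circulation $\varphi$ such that $\lfloor f_e\rfloor\le\varphi_e\le\lceil f_e\rceil$ for every edge and $\lfloor f(v)\rfloor\le\varphi(v)\le\lceil f(v)\rceil$ for every vertex.

Circulations with integral bounds on edges and vertices form an integral polyhedron (see [Sch03] or [Tar16, Theorem 2.5]). We use this in the following form.

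**Fact 2.2.** *Every circulation $f$ is a convex combination of its roundings. Given rational $f$ and rational edge weights, a rounding of weight at most that of $f$ can be found in polynomial time.*

### 2.3 The Held-Karp relaxation with depots

Our proof works for any nonempty set $R\subseteq V$ of *depots*.

**Definition 2.3.** An *$R$-solution* is a circulation $x$ such that $x(\delta^-(S))\ge1$ for every nonempty $S\subseteq V\setminus R$. An *$R$-tour* is an integral $R$-solution.

Equivalently, an $R$-tour is an Eulerian multiset in which every component contains a depot. If $|R|=1$, then $R$-solutions are exactly the feasible solutions of the Held-Karp relaxation, and $R$-tours are exactly the tours.

### 2.4 Chains and antichains

**Theorem 2.4** (Dilworth [Dil50]). *If every antichain of a finite partial order has at most $a$ elements, then the order can be partitioned into at most $a$ chains.*

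Such a partition can be found in polynomial time by bipartite matching [Sch03].

## 3 Our results

For a weighted digraph with depots, let
$$W=\sum_{v\in V\setminus R}\ \max_{e\in\delta^+(v)}w_e .$$
For zero-one weights, $W$ is the number of non-depot vertices with an outgoing edge of weight 1.

**Theorem 3.1.** *Let $\ell=\log^* n$. There is a deterministic polynomial-time algorithm which, given a rational $R$-solution $x$, finds an $R$-tour $z$ in the support of $x$ such that:*

- *(a) $\lfloor x(v)\rfloor\le z(v)\le x(v)+48\ell+12$ for every vertex $v$, and $\lfloor x_e\rfloor\le z_e\le x_e+48\ell+12$ for every edge $e$;*
- *(b) $z(r)\le\lceil x(r)\rceil$ for every $r\in R$;*
- *(c) $w(z)\le w(x)+47\ell\, W$.*

*If we are also given an integer $k\ge2$ such that $kx$ is integral, then we may take $\ell=\min(\log^* n,\log^* k)$.*

In particular, every point of the Held-Karp polyhedron is within distance $O(\log^* n)$ of a tour in the maximum norm. If only the depots have capacities, the dependence on $\ell$ disappears.

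**Theorem 3.2.** *Given a rational $R$-solution $x$, one can find in polynomial time an $R$-tour $z$ with $w(z)\le w(x)+47W$ and $z(r)\le\lceil x(r)\rceil$ for every $r\in R$.*

We first derive the applications.

**Corollary 3.3.** *Given bounds $b:V\to\mathbb Z_+$, one can in polynomial time either conclude that no tour visits each $v$ at most $b(v)$ times, or find a tour which visits each $v$ at most $b(v)+48\log^* n+12$ times.*

*Proof.* Add the constraints $x(v)\le b(v)$ to the Held-Karp relaxation. This linear program is solvable in polynomial time, since its cut constraints can be separated by minimum cut computations. If it is feasible, apply Theorem 3.1 with any single depot. □

Some violation is unavoidable unless P = NP, because $b\equiv1$ is the Hamiltonian cycle problem.

In the *$k$-vehicle* problem we are given a depot $r$ and an integer $k$. We must cover all vertices by at most $k$ closed walks, each of which leaves $r$ exactly once. In its *bottleneck* version the digraph is complete, the weights obey the triangle inequality, every vertex other than $r$ must be visited exactly once, and we minimize the largest weight of a used edge.

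**Corollary 3.4.** *Let $k$ be part of the input. The $k$-vehicle problem has a 48-approximation for total length in unweighted digraphs. Its bottleneck version has an $O(\log^* n)$-approximation.*

*Proof.* For total length, let $x$ be a cheapest $\{r\}$-solution with $x(r)\le k$. Then $W=n-1\le w(x)$. Apply Theorem 3.2 and cut an Euler circuit of $z$ at its visits to $r$.

For the bottleneck version, find the least $\tau$ such that the edges of weight at most $\tau$ support an $\{r\}$-solution with $x(r)\le k$ and $x(v)=1$ for all $v\ne r$. This $\tau$ is at most the optimum. Theorem 3.1 gives at most $k$ closed walks on these edges, which together visit each $v\ne r$ at most $L=48\log^* n+13$ times.

We now shortcut as in [AKS21]. Divide the non-depot visits of each walk into blocks of $L$ consecutive visits, leaving fewer than $L$ visits at the end. Any $j$ blocks contain at least $j$ distinct vertices. By Hall's theorem we can keep one visit from every block so that the kept vertices are distinct. Keep also one visit to each remaining non-depot vertex, and all visits to $r$. Consecutive kept visits are at most $2L$ edges apart, so skipping the other visits produces edges of weight at most $2L\tau$. □

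The proof of Theorem 3.1 has the following plan. We remove a small strongly connected *skeleton* from the graph, split the rest into strongly connected components, and recurse. An Eulerian multiset is then a tour provided that it connects each skeleton internally and links it to the outside of its component. To force such a link, we send one unit of the $x$-flow entering the component on a detour through the skeleton.

There are two difficulties. First, the detours of nested components could pile up at one vertex. But the components which carry much detour flow can be covered by a constant number of cycles. We buy these cycles, and those components then need no detours of their own. In all other components the inherited flow decays geometrically.

Second, the detours of different components must be rounded separately, and each rounding adds an error. The geometric decay helps here too. If $kx$ is integral, then only $O(\log k)$ components send detours through any one vertex. So we can afford to round to a denominator of $O(\log k)$, and then repeat.

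Forcing one unit of flow through an auxiliary part of the graph is the device of [Sve15] and [Tar16, Section 2.5]. Buying a subtour and attaching the rest of the graph to it is akin to the use of backbones in [STV20].

## 4 Cells, skeletons and detours

Fix an $R$-solution $x$, and delete from $G$ the edges with $x_e=0$. We construct a laminar family of strongly connected vertex sets, called *cells*, together with an Eulerian multiset $F$ and a collection of paths. Initially $F=\emptyset$.

Cells are processed from the top down. A cell $S$ receives two things from its parent:

- a set of at most 22 *terminals* in $S$;
- a collection of *requests*.

A request is an ordered pair of vertices of $S$, possibly equal, to be joined by a path in $G[S]$. It has a *mass* $m>0$ and an integer *age* $a\ge0$. Its *pressure* is $2^a m$. We call a cell *free* if it has no terminals, and *attached* otherwise.

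**Step 4.1.** *The top cells are the strongly connected components of $G[V\setminus R]$. They receive no terminals and no requests.*

The next three steps are performed for every cell $S$.

**Step 4.2.** *Choose the skeleton $B_S\subseteq S$ as follows.*

- *If $S$ is attached, order its terminals cyclically and join each to the next by a simple path in $G[S]$. Add this closed walk to $F$, and let $B_S$ be its vertex set. A single terminal gives a walk with no edges.*
- *If $S$ is free, pick any $r_S\in S$ and put $B_S=\{r_S\}$. Increase the age of every received request by one. Choose a vector $\xi^S$ on $\delta^-(S)$ with $0\le\xi^S_e\le x_e$ and total value 1, by filling the edges greedily in any order. For each edge $e=(u,v)$ with $\xi^S_e>0$, create the requests $(v,r_S)$ and $(r_S,v)$, both of mass $\xi^S_e$ and age 0.*

The vector $\xi^S$ exists because $S$ contains no depot. We say that the new requests are *born in* $S$; their total pressure is 2. In both cases $G[B_S]$ is strongly connected. From now on, the *requests of $S$* are those present after this step.

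The *children* of $S$ are the strongly connected components of $G[S\setminus B_S]$. Let $D_S$ be obtained from $G[S]$ by contracting $B_S$ and each child to a single node. Then $D_S$ is strongly connected, and $D_S-B_S$ is acyclic. Reachability in $D_S-B_S$ is therefore a partial order on the children.

**Step 4.3.** *For each request $(u,v)$ of $S$, choose a simple path in $D_S$ from the node containing $u$ to the node containing $v$. The edges of this path, together with $u$ and $v$, determine a first and a last vertex in each node that it visits.*

- *If the node is $B_S$, join these two vertices by a simple path in $G[B_S]$.*
- *If the node is a child, pass the pair to it as a request with the same mass and age.*

Call a child *heavy* if the requests passed to it have total pressure greater than $1/2$.

**Step 4.4.** *Find at most 11 simple cycles in $D_S$, each through $B_S$, which together visit all heavy children. The terminals of a child are the vertices at which these cycles enter and leave it. Once the skeletons of the children have been chosen, expand each cycle to a simple cycle of $G$ by using simple paths inside skeletons. Add the expanded cycles to $F$.*

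A child thus receives at most 22 terminals. The expansion is possible because the terminals of a child lie in its skeleton. It remains to see that 11 cycles suffice.

**Lemma 4.1.** *The requests of every cell have total pressure at most 3, and Step 4.4 can be carried out.*

*Proof.* We use induction from the top. A top cell has total pressure 2. Suppose that the requests of $S$ have total pressure at most 3.

Consider an antichain of heavy children. Deleting $B_S$ from a path chosen in Step 4.3 leaves at most two paths in $D_S-B_S$. Each of them visits at most one member of the antichain. So the antichain receives total pressure at most 6. Each member receives more than $1/2$, and hence there are at most 11 members.

By Theorem 2.4, the heavy children are covered by at most 11 chains. For each chain, take a simple path from $B_S$ to its first member, continue through the chain within $D_S-B_S$, and take a simple path from its last member to $B_S$. Apart from its ends, this is a walk in an acyclic graph. It is therefore a simple cycle of $D_S$, as required in Step 4.4.

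Each request of $S$ passes at most one request to any child, so an attached child has total pressure at most 3. A free child is not heavy, because all heavy children have terminals. It receives pressure at most $1/2$. Step 4.2 doubles this and adds 2, which again gives at most 3. □

Every vertex of $V\setminus R$ lies in exactly one skeleton, so there are at most $n$ cells.

Take a request born in a free cell $S$, and recursively substitute the paths found for the requests that it passes down. Each level of this substitution visits disjoint vertex sets, once each. The result is therefore a simple path in $G[S]$. We call it a *detour of $S$*, and give it the mass of the request. For each edge $e=(u,v)$ with $\xi^S_e>0$ we obtain an *inward* detour from $v$ to $r_S$ and an *outward* detour from $r_S$ to $v$.

There are at most $2n|E|$ detours, and each corresponds to at most one request in any cell. So the construction takes polynomial time.

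**Definition 4.2.** An integer $t$ is *admissible* for $x$ if $t\ge n$, or if $t\ge1+\lfloor\log_2(3k)\rfloor$ for some positive integer $k$ such that $kx$ is integral.

**Lemma 4.3.** *The multiset $F$ and all detours avoid $R$. For every vertex $v\notin R$:*

- *(i) $F(v)\le44$;*
- *(ii) the detours containing $v$ have total mass at most 3;*
- *(iii) if $t$ is admissible for $x$, then at most $t$ free cells have a detour containing $v$.*

*Proof.* Everything was constructed inside cells, and cells avoid $R$. Let $S$ be the cell with $v\in B_S$.

(i) The walk defining $B_S$ consists of at most 22 simple paths. A cycle added in Step 4.4 uses only the skeleton of the cell being processed and the skeletons of its children. Thus $v$ lies on at most 11 cycles added for $S$ and at most 11 added for its parent.

(ii) Distinct detours containing $v$ correspond to distinct requests of $S$. Mass is at most pressure, so Lemma 4.1 applies.

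(iii) There are at most $n$ cells, which settles the case $t\ge n$. Suppose that $kx$ is integral. The greedy choice in Step 4.2 makes every mass a positive multiple of $1/k$. By Lemma 4.1, the age $a$ of a request of $S$ then satisfies $2^a/k\le3$. So at most $1+\lfloor\log_2(3k)\rfloor$ different ages occur.

If a request of $S$ comes from a detour of $S'$, its age is the number of free cells $S''$ with $S\subseteq S''\subsetneq S'$. The cells containing $S$ form a chain, so the age determines the free cell $S'$. □

## 5 Reducing the denominator

This section describes one round of the algorithm.

**Proposition 5.1.** *Given a rational $R$-solution $x$ and an integer $q\ge1$, one can find in polynomial time an $R$-solution $x'$ in the support of $x$ such that $qx'$ is integral and:*

- *(a) for every $t$ admissible for $x$ and every vertex $v$,*
$$\lfloor x(v)\rfloor\le x'(v)\le x(v)+47+\frac{2t+1}{q},$$
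*and the same holds with $x_e,x'_e$ in place of $x(v),x'(v)$ for every edge $e$;*
- *(b) $x'(r)\le\lceil x(r)\rceil$ for every $r\in R$;*
- *(c) $w(x')\le w(x)+47W$.*

Run the construction of Section 4. We encode the detours in an auxiliary digraph $N$. Each free cell gets private copies of its vertices, so that the flow forced through its skeleton still comes from outside the cell after rounding.

**Step 5.1.** *Build $N$ from the vertex set $V$ as follows.*

- *For each free cell $S$, add two copies of $G[S]$, its* in-copy *and its* out-copy. *Denote the copies of $v\in S$ by $v_S^{\rm in}$ and $v_S^{\rm out}$. Add an edge from the in-copy of $r_S$ to the out-copy of $r_S$, called the* bridge *of $S$.*
- *For each edge $e=(u,v)$ of $G$, let $S_1\supsetneq\dots\supsetneq S_m$ be the free cells that $e$ enters, where $m\ge0$. Add new vertices $p_{e,0},\dots,p_{e,m}$ and the path*
$$u\to p_{e,0}\to p_{e,1}\to\dots\to p_{e,m}\to v .$$
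*For $i=1,\dots,m$, add the* entry edge *$(p_{e,i-1},v_{S_i}^{\rm in})$ and the* exit edge *$(v_{S_i}^{\rm out},p_{e,i})$.*

We say that $e=(u,v)$ is *represented* by the edge $(u,p_{e,0})$ and by all copies of $e$. These edges of $N$ get weight $w_e$, and edges that represent nothing get weight 0. For a circulation $\varphi$ in $N$, let $\pi(\varphi)_e$ be the total flow on the edges representing $e$.

Then $\pi(\varphi)$ is a circulation in $G$ of the same weight. To see this, identify each vertex $v$ with its copies and with all vertices $p_{e,i}$ for $e\in\delta^-(v)$. The edges representing $e$ become parallel to $e$, and all other edges become loops.

**Lemma 5.2.** *If a circulation $\varphi$ in $N$ has value 1 on every bridge, then $F+\pi(\varphi)$ is an $R$-solution.*

*Proof.* Every rounding of $\varphi$ has value 1 on every bridge, the map $\pi$ is linear, and $R$-solutions form a convex set. By Fact 2.2 we may thus assume that $\varphi$ is integral.

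Suppose that a component $Z$ of the Eulerian multiset $F+\pi(\varphi)$ contains no depot. Since $Z$ is strongly connected, it lies in a top cell. Let $S$ be the smallest cell containing $Z$. Then $Z$ meets $B_S$, since otherwise it would lie in a child of $S$. As $F$ connects $B_S$, we have $B_S\subseteq Z$. We obtain a contradiction by finding a vertex of $Z$ outside $S$.

If $S$ is attached, then a cycle from Step 4.4 meets both $B_S$ and the skeleton of the parent of $S$. This gives such a vertex.

Now let $S$ be free. Its bridge lies on a cycle in the support of $\varphi$, and this cycle can enter the in-copy of $S$ only by an entry edge. So there is an edge $e=(u,v)$, with $S=S_i$ in the notation of Step 5.1, such that $(p_{e,i-1},v_S^{\rm in})$ carries flow and is followed by a flow-carrying path to the bridge within the in-copy. Applying $\pi$ to this path shows that $v\in Z$.

Trace the flow backwards from $p_{e,i-1}$ along the path of $e$. There are two possibilities.

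- The edge $(u,p_{e,0})$ carries flow. Then $\pi(\varphi)$ contains $e$, so $u\in Z$. But $u\notin S$.
- An exit edge $(v_{S_j}^{\rm out},p_{e,j})$ with $j<i$ carries flow. It lies on a cycle in the support of $\varphi$, which can enter the out-copy of $S_j$ only by its bridge. Hence $\pi(\varphi)$ contains a path from $r_{S_j}$ to $v$, so $r_{S_j}\in Z$. But $S$ is a proper descendant of $S_j$, so $r_{S_j}\notin S$. □

**Step 5.2.** *Define a circulation $f$ in $N$. First send $x_e$ units along the path of each edge $e$. Then, for each $i$ with $\xi_e^{S_i}>0$, take $\xi_e^{S_i}$ units off the edge $(p_{e,i-1},p_{e,i})$. Send them instead through the entry edge, the inward detour in the in-copy of $S_i$, the bridge, the outward detour in the out-copy, and the exit edge.*

The flow $f$ is nonnegative because $\xi^S_e\le x_e$. It has value 1 on every bridge, because each $\xi^S$ has total value 1.

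**Step 5.3.** *Using Fact 2.2, find a rounding $\varphi$ of $qf$ whose weight is at most that of $qf$. Return*
$$x'=F+\pi(\varphi/q).$$

*Proof of Proposition 5.1.* The circulation $\varphi/q$ has value 1 on every bridge, so $x'$ is an $R$-solution by Lemma 5.2. Clearly $qx'$ is integral. Only edges in the support of $x$ are used.

(a) Fix a vertex $v$. Its visits in $x'$ come from three sources.

- The original vertex $v$ of $N$ has $f(v)=x(v)$. It therefore contributes between $\lfloor qx(v)\rfloor/q\ge\lfloor x(v)\rfloor$ and $\lceil qx(v)\rceil/q\le x(v)+1/q$.
- The copies of $v$ have at most 3 visits in total under $f$, by Lemma 4.3(ii). By Lemma 4.3(iii), at most $2t$ of them are visited at all. In $\varphi/q$ each of these gains at most $1/q$, and the others remain unvisited. So the copies contribute at most $3+2t/q$.
- The multiset $F$ contributes at most 44, by Lemma 4.3(i).

Adding up gives the bounds for $v$. For an edge $e$ leaving $v$, the edge $(v,p_{e,0})$ contributes between $\lfloor x_e\rfloor$ and $x_e+1/q$ to $x'_e$. The remaining contributions are bounded by the last two items.

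(b) A depot has no copies and is not visited by $F$. Hence $x'(r)\le\lceil qx(r)\rceil/q\le\lceil x(r)\rceil$.

(c) We have $w(x')\le w(F)+w(\pi(f))$. The vector $\pi(f)$ is $x$ plus the detours weighted by their masses. By Lemma 4.3, $F$ and the weighted detours together leave each non-depot vertex at most 47 times, and they avoid the depots. Their weight is thus at most $47W$. □

Taking $q=1$ proves Theorem 3.2.

## 6 The general case

We now prove Theorem 3.1 by repeating the round of Section 5. The cells are built anew in each round. Put $t_j=T_j+4$.

The number $t_\ell$ is admissible for the input $x$. If $\ell=\log^* n$, this holds because $t_\ell\ge n$. If $\ell=\log^* k$ and $kx$ is integral, it holds because $t_\ell\ge k+4\ge1+\lfloor\log_2(3k)\rfloor$. In both cases $\ell\ge1$.

**Step 6.1.** *Let $x^{(\ell)}=x$. For $j=\ell,\ell-1,\dots,2$, obtain $x^{(j-1)}$ from $x^{(j)}$ by Proposition 5.1 with $q=2t_j+1$.*

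**Claim 1.** *For every $j=\ell,\dots,1$, the number $t_j$ is admissible for $x^{(j)}$.*

*Proof.* We have checked this for $j=\ell$. Let $j\ge2$ and $q=2t_j+1=2T_j+9$. The vector $qx^{(j-1)}$ is integral. Since $T_j\ge4$,
$$3q=6T_j+27<16\,T_j=2^{T_{j-1}+4}.$$
Therefore $1+\lfloor\log_2(3q)\rfloor\le T_{j-1}+4=t_{j-1}$. □

By Claim 1 and Proposition 5.1(a), each round of Step 6.1 adds at most 48 to any vertex or edge.

**Step 6.2.** *Obtain $z$ from $x^{(1)}$ by Proposition 5.1 with $q=1$, and return it.*

The vector $z$ is an integral $R$-solution in the support of $x$. As $t_1=6$, the last round adds at most $47+13=60$ to any vertex or edge. The total increase is thus at most
$$48(\ell-1)+60=48\ell+12 .$$
No round decreases the floor of the value at a vertex or edge, which completes the proof of (a). No round increases the ceiling of the number of visits to a depot, which gives (b). Each of the $\ell$ rounds adds at most $47W$ to the weight, which gives (c).

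Finally, $T_{\ell-1}<n$, so every $q$ that we use has $O(n)$ bits. The algorithm therefore runs in polynomial time, with edge multiplicities written in binary. This completes the proof of Theorem 3.1. □

## 7 Further directions

We do not know whether $O(\log^* n)$ can be replaced by a constant. The dependence on $n$ has a single source: each round pays for new skeletons and detours, and may use the old ones to meet its cut constraints. For solutions with bounded denominators, Theorem 3.1 already gives a constant.

Our guarantee on the weight is additive in $W$. For general weights, $W$ can be much larger than $w(x)$, so Theorem 3.1 does not give a constant-factor approximation of the weight. It would be interesting to find a tour of weight $O(w(x))$ which also meets the bounds on visits up to a small additive error.
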